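# Anchored Imputation: Clean Samples from Corrupted Ones in Sparse, Well-Conditioned Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether observations corrupted by measurement error can be converted into data that no test can distinguish from error-free observations. The latent variables follow a linear Gaussian structural equation model on $p$ nodes, with bounded means, a well-conditioned covariance matrix and a precision matrix of bounded degree. The noise acts independently on each node and admits known, light-tailed, unbiased estimators of the latent value and its square. The graph of the precision matrix is either known, or its nonzero entries have magnitude at least $\beta$.

For fixed accuracy and fixed $\beta$, we give a polynomial-time procedure that turns $O(m\log p+\operatorname{polylog}p)$ corrupted samples into $m$ samples whose joint law is close in total variation to that of $m$ independent latent samples. It therefore works when there are far too few samples to learn the latent distribution. For dropout with retention probability $q$ bounded away from one and an unknown graph, we prove that the optimal sample size has order $q^{-2}(m+\beta^{-2}\log p)$, provided $m$ is at least a fixed positive power of $p$ and $p^{-1/5}\le\beta\le1/4$.

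## 1 Introduction

Directed acyclic graph (DAG) models are a standard language for causal questions, and many methods exist for learning them and for quantifying the uncertainty that remains. Most of these methods assume that the variables are recorded without error. Single-cell RNA-seq data violate this assumption, since dropout replaces a large share of the expression values by zeros.

A common remedy is to impute the missing values and analyze the result as if it had been measured [1]. Saeed, Belyaeva, Wang and Uhler [2] observed that this can create dependencies that are absent from the latent variables. They avoided imputation by estimating the latent moments from the noisy observations, called *anchors*, and deriving new conditional independence tests. Their guarantees are asymptotic in a fixed dimension and concern constraint-based algorithms. From simulations, they also suggested that collecting more cells is preferable to reducing dropout.

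This leaves a basic question. Is there an imputation method after which *every* analysis designed for clean data remains valid? If so, how many corrupted cells does one clean cell cost?

Sampling from a fitted model does not answer this question in high dimensions. Suppose there is no noise, the covariance is the identity, and we draw $m$ samples from $\mathcal N(\hat\mu,I_p)$, where $\hat\mu$ is the mean of $n$ observations. The average of the draws has covariance $(1/m+1/n)I_p$ rather than $I_p/m$. The difference is detectable as soon as $n\ll m\sqrt p$. Errors that are negligible for one gene thus accumulate over the network.

We show that sparsity makes it possible to stop this accumulation. Our contributions concern well-conditioned Gaussian models with bounded means and a precision matrix of bounded degree, observed through noise with known, light-tailed, unbiased moment estimators.

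- Given the graph of the precision matrix, we construct estimates of all natural parameters that are jointly close in total variation to *independent, unbiased Gaussians* with known variance of order $1/n$. A polylogarithmic sample size suffices (Theorem 1).
- We use these estimates to generate or complete $m$ samples that are indistinguishable from clean ones. The graph must be known or have edges of strength at least $\beta$, and the cost depends only polylogarithmically on $p$ (Theorem 2). Neither the causal order nor faithfulness is needed.
- For dropout we prove lower bounds that match up to constants when $m\ge p^\eta$ for a fixed $\eta>0$, $p^{-1/5}\le\beta\le1/4$, and the retention probability is bounded away from one. Producing even one clean sample then requires the same order of data as recovering the graph (Theorem 3 and Corollary 3).

## 2 Preliminaries and Related Work

Let $\mathcal G$ be a DAG on $[p]$, $p\ge2$, with weighted adjacency matrix $B$. The latent vector satisfies $Z=B^TZ+\varepsilon$ with independent Gaussian errors. Write $Z\sim\mathcal N(\mu,\Sigma)$ and $\Theta=\Sigma^{-1}$. For $i\ne j$, the entry $\Theta_{ij}$ vanishes unless $i$ and $j$ are adjacent in the moral graph of $\mathcal G$. We observe independent copies of the anchors $X_i=F_i(Z_i,\xi_i)$, where $\xi_1,\dots,\xi_p$ and $Z$ are independent.

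We write $d_{TV}$ for total variation distance, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a random scalar, vector or matrix, $\|\cdot\|_s$ is the $L^s$ norm of its norm. The standard normal density is $\phi$. The Hermite polynomials are defined by $(-1)^r\phi^{(r)}=\mathrm{He}_r\phi$, so that $\int\mathrm{He}_r^2\phi=r!$.

Work on graphical models under measurement error usually treats one inferential task at a time. Besides [2], Loh and Wainwright [3] estimate sparse regressions and precision matrices, Belloni et al. [4] construct simultaneous confidence bands, and Dai et al. [5] test conditional independence under dropout by deleting samples. Multiple imputation [6] requires the analyst to correct the final inference. None of these methods reproduces the law of a clean data set.

Our goal is a comparison of experiments in the sense of Le Cam [7]. Related problems include sampling correctors [8] and sample amplification [9], where a Gaussian mean already requires on the order of $\sqrt p$ samples. Lou et al. [10] change the noise distribution entry by entry, but the output remains noisy. Bresler and Harbuzova [11] remove dependence from spiked covariance data when the sample size exceeds the dimension.

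Several of our ingredients come from elsewhere. Separating neighborhoods by coloring goes back to Besag [12], and Huang and Janson [13] combine it with sample splitting to construct knockoffs from clean data. Sampling from the positive part of a signed kernel is used in [10], and our kernel is an operator version of the Poisson estimator [14]. The final sampler combines the scheme of Leimkuhler and Matthews [15] with the noise compensation of stochastic gradient Langevin dynamics [16]. The main new step is to make each local estimate almost exactly unbiased *conditionally on all the others*, although the variables that separate them are never observed.

## 3 Anchored Imputation

We first state the assumptions. We then construct independent Gaussian estimates of the parameters, and finally use them for imputation.

**Assumptions.** The bounds $\Delta,\kappa,v\ge1$ and $\beta$ below are known.

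**(A1)** We have $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\mu_i^2\le\kappa$ for all $i$. Some graph $H$ of maximum degree at most $\Delta$ contains every pair $i\ne j$ with $\Theta_{ij}\ne0$.

**(A2)** There are known functions with $\mathbb E[\psi_i(X_i)\mid Z_i]=Z_i$ and $\mathbb E[\psi_{ii}(X_i)\mid Z_i]=Z_i^2$. Define the symmetric matrix $\Psi$, indexed by $\{0,\dots,p\}$, by $\Psi_{00}=1$, $\Psi_{0i}=\psi_i(X_i)$, $\Psi_{ii}=\psi_{ii}(X_i)$ and $\Psi_{ij}=\psi_i(X_i)\psi_j(X_j)$. Its entries satisfy
$$\mathbb E|\Psi_{ij}|^s\le s!\,(8\kappa)^s\,v^{s-1}\qquad\text{for all integers }s\ge2.$$

**(A3)** Either a graph $H$ as in (A1) is known, in which case we set $\beta=\infty$, or every nonzero off-diagonal entry of $\Theta$ has magnitude at least $\beta\in(0,1]$.

Assumption (A2) is a linear, conditional version of the moment assumption in [2], which also allows nonlinear moment maps. It requires no further knowledge of the noise distribution.

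**Example 3.1 (Dropout and additive noise).** In the dropout model, $X_i=Z_i$ with probability $q_i\ge q$ and $X_i=0$ otherwise. Take $\psi_i(x)=x/q_i$ and $\psi_{ii}(x)=x^2/q_i$. Since $\mathbb EZ_i^{2s}\le s!(8\kappa)^s$, (A2) holds with $v=q^{-2}$. For centered additive sub-Gaussian noise with known variances $\sigma_i^2$, take $\psi_i(x)=x$ and $\psi_{ii}(x)=x^2-\sigma_i^2$. Then $v$ depends only on the sub-Gaussian norm of the noise. ∎

Throughout, $C$ denotes a number of the form $(2\Delta\kappa)^c$, where $c$ is universal and may change from line to line. The number $L_0$ is a sufficiently large universal constant.

Put $Z_0=1$ and $M=\mathbb E\Psi$. Let $S_j$ consist of $0$, $j$ and the neighbors of $j$ in $H$. A matrix subscript $S_j$ denotes a principal submatrix. The natural parameter $\theta_j\in\mathbb R^{S_j}$ has entries $\theta_{j0}=-(\Theta\mu)_j$ and $\theta_{jk}=\Theta_{jk}$ for $k\ne0$. Then $\theta_j^TZ_{S_j}=\Theta_{jj}(Z_j-\mathbb E[Z_j\mid Z_{-j}])$. Since the conditional variance of $Z_j$ is $1/\Theta_{jj}$,
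$$\mathbb E\big[Z_{S_j}Z_{S_j}^T\theta_j\mid Z_{-j}\big]=e_j,\tag{1}$$
where $e_j$ is the $j$th coordinate vector.

We solve (1) iteratively. Given a pilot estimate $M^0$ of $M$, and the average $\hat M$ of $\Psi$ over a fresh batch, the update is
$$\vartheta\ \leftarrow\ \vartheta+(M^0_{S_j})^{-1}\big(e_j-\hat M_{S_j}\vartheta\big).\tag{2}$$
To make the resulting estimates Gaussian, we associate with a real sequence $a=(a_1,\dots,a_J)$ the signed density
$$f_a=\prod_{t=1}^J\Big(1-a_t\frac{d}{dw}\Big)\phi,\qquad\int f_a=1.\tag{3}$$

**Algorithm 1 (Joint normalizing transform).**
*Input:* $n$ corrupted samples, the graph $H$, a number $\tau>0$ and an integer $L$. Put $N=L^{10}$.

1. Color the pairs $(j,k)$, $k\in S_j$, so that distinct pairs $(j,k)$ and $(j',k')$ of one color satisfy $S_j\cap S_{j'}=\{0\}$. Greedy coloring of the square of $H$ gives $\chi\le(\Delta^2+1)(\Delta+2)$ colors.
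2. Put $b_0=\lfloor n/(2LN(4\chi+1))\rfloor$ and $b=2Lb_0$. Reserve $bN$ pilot samples. Give each color its own $2N$ blocks, each consisting of $2L$ batches of size $b_0$ followed by one batch of size $b$.
3. Let $M^0$ be the pilot average of $\Psi$, and put $\theta_j^0=(M^0_{S_j})^{-1}e_j$.
4. For each pair $(j,k)$ and each block $t$ of its color, start at $\vartheta=\theta_j^0$ and apply (2) once per batch. Put $a_t'=(\vartheta_k-\theta_{jk}^0)/(N\tau)$.
5. Independently for each pair, draw $J\sim\mathrm{Poisson}(N)$. Draw $W$ from the density proportional to the positive part of $f_{(a_1',\dots,a_J')}$, or from $\phi$ if $J>2N$. Output $\tilde\theta_{jk}=\theta^0_{jk}+\tau W$.

The first lemma shows that the iteration removes the dependence of each local mean on the rest of the network.

**Lemma 1.** *Assume (A1) and (A2), with $H$ known. Let $L\ge L_0$, $n\ge CvL^{13}$ and $\tau^2\ge Cv/n$. With probability at least $1-pe^{-L}$ over the pilot, the following holds conditionally on the pilot for every pair $(j,k)$.*

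*The number $x=(\theta_{jk}-\theta_{jk}^0)/\tau$ satisfies $|x|\le\sqrt L$. There is a $\sigma$-field $\mathcal F$ that determines all other outputs, and there are i.i.d. variables $a_1,a_2,\dots$, conditionally independent given $\mathcal F$, such that*
$$\mathbb E[a_t\mid\mathcal F]=\frac xN,\qquad\|a_t\|_s\le\frac1{30}\sqrt{\frac sN}\quad(2\le s\le L^2),\qquad\mathbb E|a_t-a_t'|\le e^{-2L}\quad(t\le2N).\tag{4}$$
*The randomness used in Step 5 for $(j,k)$ is independent of $(\mathcal F,a,a')$.*

The higher conditional moments of $a_t$ still depend on $\mathcal F$. Step 5 removes their influence.

**Lemma 2.** *Under the conclusions of Lemma 1,*
$$\mathbb E\,d_{TV}\big(\mathrm{Law}(W\mid\mathcal F),\,\mathcal N(x,1)\big)\le4e^{-L}.$$

The lemmas are proved in Appendices A and B. Appendix C combines them into the following result.

**Theorem 1.** *Assume (A1) and (A2), with $H$ known. If $L\ge L_0$, $n\ge CvL^{13}$ and $\tau^2\ge Cv/n$, then Algorithm 1 satisfies*
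$$d_{TV}\big(\mathrm{Law}(\tilde\theta),\,\mathcal N(\theta,\tau^2I)\big)\le5(\Delta+2)\,p\,e^{-L}.$$

The normalizing transforms of [2] make a single statistic asymptotically normal. Theorem 1 normalizes and decouples all natural parameters at once, even when $p$ grows exponentially in a small power of $n$.

We now turn to imputation. A *partial record* is a pair $(O_t,Z^{(t)}_{O_t})$, $t\in[m]$. Here the $Z^{(t)}$ are independent copies of $Z$, the sets $O_t\subseteq[p]$ are independent of them, and both are independent of the $n$ corrupted samples. Under dropout, each additional cell is a partial record. For other noise models we can take $O_t=\emptyset$, which asks for entirely new samples.

Since the error of $\tilde\theta$ is Gaussian with known covariance, it can replace part of the noise that a Langevin sampler has to inject.

**Algorithm 2 (Anchored imputation).**
*Input:* $n$ corrupted samples, $m$ partial records and an accuracy $\epsilon$.

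1. If $H$ is unknown, estimate it from a separate group of samples as in Appendix D.
2. For a large universal $c_0$ and a large constant $C_0$ of the same form as $C$, put
$$L=\Big\lceil c_0\log\frac{2\Delta\kappa pm}{\epsilon}\Big\rceil,\quad m'=\max(m,L^{13}),\quad T=1+\Big\lceil\frac{4L}{\log m'}\Big\rceil,\quad\tau^2=\frac1{C_0m'}.$$
3. Split the remaining samples into $T+2$ equal groups. On one group, let $\hat\mu_i$ be the average of $\psi_i(X_i)$. On the others, run Algorithm 1 to obtain $\tilde\theta^{(0)},\dots,\tilde\theta^{(T)}$. Let $P_{ij}=(\tilde\theta^{(0)}_{ij}+\tilde\theta^{(0)}_{ji})/2$ on the diagonal and the edges of $H$, and $P_{ij}=0$ elsewhere.
4. Let $U$ have $m$ rows and columns indexed by $\{0,\dots,p\}$. Column $0$ equals one. Set $U_{ti}=Z^{(t)}_i$ for $i\in O_t$, and $U_{ti}=\hat\mu_i$ otherwise.
5. For $\ell=1,\dots,T$, first form a matrix $g$ with columns
$$g_{\cdot j}=U_{\cdot S_j}\tilde\theta_j^{(\ell)}+\mathcal N\big(0,\ \kappa^{-1}I_m-\tau^2U_{\cdot S_j}U_{\cdot S_j}^T\big),\qquad j\in[p].\tag{5}$$
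Then update each row $t$ on its missing set $E=[p]\setminus O_t$ by
$$U_{tE}\leftarrow U_{tE}-P_E^{-1}\Big(g_{tE}+\mathcal N\big(0,\ 2P_E-\kappa^{-1}I\big)\Big).\tag{6}$$
6. Output the averages $Y^{(1)},\dots,Y^{(m)}$ of the last two iterates of the rows.

All Gaussian draws use fresh randomness. If a step is undefined, the output is arbitrary. Our main result is the following.

**Theorem 2.** *Assume (A1)–(A3). Let $m\ge2$, $0<\epsilon\le1/2$ and $\Lambda=\log(pm/\epsilon)$. If*
$$n\ \ge\ Cv\left(\frac{m\Lambda}{\log m}+\Lambda^{14}+\frac{\log(p/\epsilon)}{\beta^2}\right),\tag{7}$$
*then the law of $(O_t,Y^{(t)})_{t\le m}$ is within total variation distance $\epsilon$ of the law of $(O_t,Z^{(t)})_{t\le m}$.*

The proof is in Appendix D. If $p/\epsilon$ is bounded by any fixed power of $m$, the first two terms in the parentheses are $O(m)$. Processing data cannot increase total variation distance, so we obtain the following consequence.

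**Corollary 1.** *Under the conditions of Theorem 2, let $\mathcal A$ be any possibly randomized procedure. The probability of any event concerning the output of $\mathcal A$ changes by at most $\epsilon$ when $m$ clean samples are replaced by $Y^{(1)},\dots,Y^{(m)}$.*

Thus guarantees for constraint-based and score-based structure learning, likelihood ratio tests, and confidence sets for causal effects all transfer with an additive error $\epsilon$. This applies to analyses of the imputed records alone, since these are not independent of the $n$ samples used to produce them.

## 4 Implementation

The algorithms use linear algebra, linear programming and one-dimensional sampling. The function (3) is $\phi$ times a polynomial of degree at most $2N$. Its positive part therefore has an explicit distribution function once the real roots are known. The running time is polynomial in $n$, $m$ and $p$, in the usual idealization where real arithmetic, root finding and the inversion of such distribution functions are exact.

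### 4.1 Application: The Dropout Model

For dropout, the individual probabilities $q_i$ need not be known or estimated.

**Corollary 2.** *Assume (A1), (A3) and dropout with unknown retention probabilities $q_i\ge q$, where $q$ is known. Let $m$ and $\epsilon$ be as in Theorem 2. If (7) holds with $v=q^{-2}$, then the zeros of $m$ further cells can be filled in with the guarantee of Theorem 2.*

*Proof.* For each gene, order the $n$ cells uniformly at random subject to listing its observed entries first. Unconditionally, this order is a uniform permutation independent of the latent values. Keep the first $\mathrm{Binomial}(n,q/2)$ entries. The result is exactly the dropout model with known retention probability $q/2$. By Chernoff's bound, all kept entries were observed except with probability $2pe^{-cnq}\le\epsilon/2$. Apply Theorem 2 with accuracy $\epsilon/2$. ∎

## 5 Lower Bounds

Consider any randomized procedure that maps a total of $n$ corrupted samples to $m\ge1$ vectors. Its *error* is the supremum of the total variation distance between its output and $\mathcal N(\mu,\Sigma)^{\otimes m}$. The supremum is over all models that satisfy (A1) and the second alternative of (A3).

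**Theorem 3.** *Let $\Delta\ge1$, $\kappa\ge2$ and $p^{-1/5}\le\beta\le1/4$. Consider dropout with all $q_i=q\le q_0<1$.*

1. *If $n\le\log p/(40q^2\beta^2)$, then every procedure has error $1-o(1)$ as $p\to\infty$, even for $m=1$. The $o(1)$ term depends only on $p$ and $q_0$.*
2. *For $p$ above a universal constant, error at most $1/4$ requires $n\ge cm/q^2$, where $c>0$ is universal. This holds even if $H$ is known.*

The proof, in Appendix E, uses only DAGs made of disjoint edges. The idea behind the first part is that a procedure that cannot locate the edges does little better than one that treats each gene separately. Treating genes separately yields correlations of at most $q\beta$, whereas a clean sample has correlations $\beta$.

Combining Theorem 3 with Corollary 2 determines the optimal sample size.

**Corollary 3.** *Fix $\Delta\ge1$, $\kappa\ge2$, $q_0<1$ and $\eta>0$. For large $p$, $m\ge p^\eta$, $q\le q_0$ and $p^{-1/5}\le\beta\le1/4$, the smallest number of dropout samples that permits error at most $1/4$ is, up to constant factors,*
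$$\frac1{q^2}\Big(m+\frac{\log p}{\beta^2}\Big).$$

## 6 Discussion

Under (A1)–(A3), measurement error can be removed at the level of the whole data set, long before the latent distribution can be learned in total variation. The results also give the trade-off between cell count and dropout raised in [2] a precise form. In the regime of Corollary 3, once there are enough cells to recover the undirected graph, $n$ cells can stand in for order $q^2n$ clean cells in every analysis at once. A constant factor below that threshold, no method can produce a single clean cell throughout the model class.

Some questions remain open. When $m$ is smaller than every power of $p$, our bounds differ by the factor $\Lambda/\log m$ and an additive polylogarithmic term. Assumption (A2) does not cover noise that requires nonlinear moment maps, such as Poisson sampling with a logarithmic link. Finally, the constants and logarithmic exponents are large, and we make no claim about the practical performance of these algorithms.

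## References

[1] D. van Dijk et al. Recovering gene interactions from single-cell data using data diffusion. *Cell*, 2018.

[2] B. Saeed, A. Belyaeva, Y. Wang, C. Uhler. Anchored causal inference in the presence of measurement error. arXiv:1906.00928.

[3] P.-L. Loh, M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

[4] A. Belloni, V. Chernozhukov, A. Kaul. Confidence bands for coefficients in high dimensional linear models with error-in-variables. Preprint, 2017.

[5] H. Dai et al. Gene regulatory network inference in the presence of dropouts: a causal view. *ICLR*, 2024.

[6] D. Rubin. *Multiple Imputation for Nonresponse in Surveys*. Wiley, 1987.

[7] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.

[8] C. Canonne, T. Gouleakis, R. Rubinfeld. Sampling correctors. arXiv:1504.06544.

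[9] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[10] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[11] G. Bresler, A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation. arXiv:2503.02802.

[12] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974.

[13] D. Huang, L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*, 2020.

[14] A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.

[15] B. Leimkuhler, C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*, 2013.

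[16] S. Vollmer, K. Zygalakis, Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR*, 2016.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[18] W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[19] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[20] T. Cai, W. Liu, X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 2011.

[21] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

## Appendix A: Proof of Lemma 1

Write $S=S_j$. For $u=(u_0,w)\in\mathbb R^S$, with $w$ extended by zeros,
$$u^TM_Su=(u_0+w^T\mu)^2+w^T\Sigma w.$$
Hence $\|M_S^{-1}\|\le C$. By (1), $\theta_j=M_S^{-1}e_j$, so $|\theta_j|\le C$.

Let $\hat M$ be an average over $b'$ samples. Assumption (A2) and the moment form of Bernstein's inequality [17, Theorems 2.3 and 2.10] give
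$$\|\hat M_{ik}-M_{ik}\|_s\le C\sqrt{vs/b'}\qquad(s\ge2,\ b'\ge vs).\tag{8}$$
Summing over entries gives the same bound for $\hat M_S-M_S$.

**The pilot.** It contains $bN\ge n/C$ samples, and $n\ge bL$. By Markov's inequality with $s=L$, with probability at least $1-pe^{-L}$ we have, for all $j$,
$$\|M_S^0-M_S\|\le C\sqrt{vL/n}\le C\sqrt{v/b}.$$
Fix such a pilot. The conditions on $n$ and $\tau$ give $\|(M_S^0)^{-1}\|\le C$ and
$$|\theta_j^0-\theta_j|\le C\sqrt{vL/n}\le\tau\sqrt L.$$
In particular $|x|\le\sqrt L$.

**Definition of $a_t$.** Extend the blocks of the color of $(j,k)$ to an infinite sequence by adding fictitious independent blocks. In each block, run (2) a second time, now starting from the true value $\theta_j$. The error of this run satisfies $\zeta_0=0$ and $\zeta_\ell=R_\ell\zeta_{\ell-1}+r_\ell$, where
$$R_\ell=(M_S^0)^{-1}(M_S^0-\hat M_S^{(\ell)}),\qquad r_\ell=(M_S^0)^{-1}(e_j-\hat M_S^{(\ell)}\theta_j).$$
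For block $t$, define $a_t=x/N+(\zeta_{2L+1})_k/(N\tau)$. These variables are i.i.d.

**Moments.** Let $2\le s\le L^2$. By (8) and $M_S\theta_j=e_j$, both $\|R_\ell\|_s$ and $\|r_\ell\|_s$ are at most $C\sqrt{vs/b'}$, where $b'$ is the size of batch $\ell$. The condition $n\ge CvL^{13}$ makes $b_0/(vL^2)$ large enough for this bound to be at most $1/e$.

Since $R_\ell$ is independent of $\zeta_{\ell-1}$, induction gives $\|\zeta_\ell\|_s\le1$. The last batch then gives
$$\|\zeta_{2L+1}\|_s\le C\sqrt{vs/b}\le C\sqrt{vsN/n}.$$
Together with $\tau^2\ge Cv/n$ and $|x|\le\sqrt L$, this proves the second statement in (4).

**Distance between the runs.** Their final values differ by $R_{2L+1}\cdots R_1(\theta_j^0-\theta_j)$. By independence, $\mathbb E|a_t-a_t'|\le e^{-2L}\sqrt L/N$. This proves the third statement.

**Conditional means.** Let $\mathcal F$ be generated by:

- all samples of the other colors;
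- the randomness used in Step 5 for all other pairs;
- the variables $Z_{-j}$ and $(\xi_i)_{i\notin S}$ in every sample of the present color.

Another pair of this color uses only anchors outside $S$. Hence all other outputs are $\mathcal F$-measurable.

Given $\mathcal F$, the samples of this color remain independent. In each of them, averaging over the noise in $S$ turns $\Psi_S$ into $Z_SZ_S^T$. Averaging next over $Z_j$ and using (1) gives $\mathbb E[\Psi_S\theta_j\mid\mathcal F]=e_j$. Therefore $\mathbb E[r_\ell\mid\mathcal F]=0$, and by induction
$$\mathbb E[\zeta_\ell\mid\mathcal F]=\mathbb E[R_\ell\mid\mathcal F]\,\mathbb E[\zeta_{\ell-1}\mid\mathcal F]=0.$$
This proves the first statement in (4). ∎

## Appendix B: Proof of Lemma 2

Let $a=(a_1,\dots,a_J)$, and let $Q$ be the random density from which $W$ is drawn. We show that $f_a$ has exactly the desired conditional mean, and that $Q$ is close to $f_a$.

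**Exact unbiasedness.** Let $\sigma_r$ be the $r$th elementary symmetric polynomial. Then $f_a=\phi\sum_r\sigma_r(a)\mathrm{He}_r$. Put $w=N\mathbb Ea_1^2\le2/900$. Counting pairs of $r$-subsets of $[J]$ by the size $i$ of their intersection, and using the Poisson factorial moments, gives
$$\mathbb E\sigma_r(a)^2=\sum_{i=0}^r\frac{w^i\,x^{2(r-i)}}{i!\,((r-i)!)^2}.$$
Consequently,
$$\mathbb E\|f_a\|_{L^1}^2\le\mathbb E\int\frac{f_a^2}{\phi}=\sum_rr!\,\mathbb E\sigma_r(a)^2=\frac{e^{x^2/(1-w)}}{1-w}\le2e^{2L}.\tag{9}$$
We may thus take conditional expectations term by term. By (4) and conditional independence,
$$\mathbb E[\sigma_r(a)\mid\mathcal F]=\mathbb E\binom Jr\Big(\frac xN\Big)^r=\frac{x^r}{r!}.$$
The Hermite generating function now gives
$$\mathbb E[f_a\mid\mathcal F]=\phi(\cdot-x).\tag{10}$$

**A deterministic expansion.** Consider any finite sequence $a$ with $V=\sum a_t^2\le1/64$. Put $A=\sum a_t$, $\omega=\sqrt{1-V}$ and
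$$G(z)=\prod_t(1+a_tz)e^{-a_tz+a_t^2z^2/2}=\sum_{r\ge0}\gamma_r(\omega z)^r,\qquad\gamma_0=1.$$
For complex $u$,
$$\big|(1+u)e^{-u+u^2/2}\big|\le\exp\big(\min(|u|^2,|u|^3)\big).$$
The quadratic bound follows from $|1+u|^2\le e^{2\operatorname{Re}u+|u|^2}$. For $|u|\le1$, the cubic bound follows from the estimate $|1-(1+u)e^{-u+u^2/2}|\le|u|^3$ for Weierstrass factors [18, Lemma 15.8].

Cauchy's estimate at radius $\sqrt{r/V}$, together with $r!\le r^r$, gives for $r\ge1$
$$|\gamma_r|\sqrt{r!}\le\big(e\sqrt{V/(1-V)}\big)^r\le e^{-r}.\tag{11}$$
The Laplace transform of $f_a$ is $e^{z^2/2}\prod_t(1+a_tz)=G(z)e^{Az+\omega^2z^2/2}$. Comparing transforms yields
$$\omega f_a(A+\omega y)=\phi(y)\sum_r\gamma_r\mathrm{He}_r(y),\tag{12}$$
where the series converges in $L^2(\phi)$ by (11). Differentiating gives
$$\|f_a'\|_{L^1}\le\omega^{-1}\sum_re^{-r}\sqrt{r+1}\le3.\tag{13}$$

Suppose in addition that $\max_t|a_t|\le L^{-4}$. The cubic bound gives $|G|\le2$ on the circle of radius $L^{4/3}$. Hence $|\gamma_r|\le2(2L^{-4/3})^r$. Under the Gaussian measure, hypercontractivity [19, Theorem 5.10] gives
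$$\|\mathrm{He}_r\|_L\le(L-1)^{r/2}\sqrt{r!}\le L^r\qquad(r\le L).$$
Thus $h=\sum_{r=1}^L\gamma_r\mathrm{He}_r$ satisfies $\|h\|_L\le1/e$ for $L\ge L_0$. The negative part of $1+h$ is at most $|h|^L$. By (11), the terms with $r>L$ in (12) have total $L^1$ norm at most $e^{-L}$. Therefore
$$\int(f_a)_-\le2e^{-L}.\tag{14}$$

**Conclusion.** Let $\mathcal E$ be the event that
$$J\le2N,\qquad\max_{t\le2N}|a_t|\le L^{-4},\qquad\sum_{t\le2N}a_t^2\le\frac1{100}.$$
Use the Poisson tail bound, Markov's inequality with $s=L^2$, and Chernoff's bound for the variables $\min(L^8a_t^2,1)$. These give
$$\mathbb P(\mathcal E^c)\le e^{-N/3}+2Ne^{-L^2}+e^{-L^8/600}\le e^{-L^2/2}.$$
Since $\|Q-f_a\|_{L^1}\le2\|f_a\|_{L^1}$, (9) and Cauchy–Schwarz show that $\mathcal E^c$ contributes at most $2e^{-L}$ to $\mathbb E\|Q-f_a\|_{L^1}$.

Now work on $\mathcal E$. Put $a'=(a'_1,\dots,a'_J)$ and $\delta=\sum_{t\le2N}|a_t-a_t'|$. If $\delta\le1/100$, then $V\le1/64$ on the whole segment from $a$ to $a'$. The derivative of $f_a$ with respect to $a_t$ is $-f'_{a\setminus t}$, so (13) gives $\|f_a-f_{a'}\|_{L^1}\le3\delta$. Also $\|Q-f_{a'}\|_{L^1}=2\int(f_{a'})_-$. With (14), we obtain
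$$\|Q-f_a\|_{L^1}\le4e^{-L}+9\delta.$$
If $\delta>1/100$, then (14) gives $\|Q-f_a\|_{L^1}\le2+4e^{-L}\le4e^{-L}+200\delta$.

Since $\mathbb E\delta\le2Ne^{-2L}$, altogether $\mathbb E\|Q-f_a\|_{L^1}\le7e^{-L}$. The conditional density of $W$ is $\mathbb E[Q\mid\mathcal F]$, so (10) and Jensen's inequality complete the proof. ∎

## Appendix C: Proof of Theorem 1

Fix a pilot as in Lemma 1 and enumerate the at most $p(\Delta+2)$ outputs. Replacing one coordinate at a time shows that, for any random vector $(W_i)$ and any laws $Q_i$,
$$d_{TV}\Big(\mathrm{Law}\big((W_i)_i\big),\bigotimes_iQ_i\Big)\le\sum_i\mathbb E\,d_{TV}\big(\mathrm{Law}(W_i\mid W_{<i}),Q_i\big).$$
The outputs preceding $(j,k)$ are measurable with respect to its $\sigma$-field $\mathcal F$. By convexity and Lemma 2, its term is at most $4e^{-L}$ for the target $\mathcal N(\theta_{jk},\tau^2)$. This target does not depend on the pilot. Adding the pilot's failure probability $pe^{-L}$ proves the theorem. ∎

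## Appendix D: Proof of Theorem 2

**The graph.** This step is the CLIME argument of [20], applied to the moment estimator of [2]. Put $R=(\Delta+1)\kappa$, which bounds the $\ell_1$ norm of every row of $\Theta$, and $\delta=\beta/(5R^2)$. Compute $\hat\Sigma_{ij}=\hat M_{ij}-\hat M_{0i}\hat M_{0j}$ from $Cv\beta^{-2}\log(p/\epsilon)$ samples. By (8), all entries of $\hat\Sigma-\Sigma$ have magnitude at most $\delta$, except with probability $\epsilon/2$.

For each $j$, let $\hat w$ minimize $|w|_1$ subject to $|\hat\Sigma w-e_j|_\infty\le R\delta$. The vector $\Theta e_j$ is feasible, so $|\hat w|_1\le R$ and
$$|\hat w-\Theta e_j|_\infty\le R\,|\Sigma\hat w-e_j|_\infty\le2R^2\delta<\beta/2.$$
Thresholding at $\beta/2$ therefore recovers the graph. We assume from now on that $H$ is known, and we condition on the sets $O_t$.

**Gaussian estimates.** We have $(T+2)m'\le C(m\Lambda/\log m+\Lambda^{14})$. By (7), each group is therefore large enough for Theorem 1 and contains at least $vm'$ samples. At a total variation cost of $CTpe^{-L}$, we may take $\tilde\theta^{(0)},\dots,\tilde\theta^{(T)}$ to be independent with law exactly $\mathcal N(\theta,\tau^2I)$.

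Except with probability $Cpe^{-L}$,
$$\|P-\Theta\|\le(\Delta+1)\tau\sqrt{2L}\le\frac{(m')^{-1/4}}{2\kappa}.$$
Condition on such a $P$. Then $(2\kappa)^{-1}I\preceq P\preceq2\kappa I$, so (6) is well defined.

**The ideal chain.** Suppose the current state satisfies
$$\|U_{\cdot S_j}\|^2\le\frac1{\kappa\tau^2}=\frac{C_0m'}{\kappa}\qquad\text{for all }j.\tag{15}$$
Then (5) is well defined. Given the past, the columns $g_{\cdot j}$ are independent with laws $\mathcal N(U_{\cdot S_j}\theta_j,\kappa^{-1}I_m)$. Equivalently, the rows of $g$ are independent with laws $\mathcal N(\Theta(U_t-\mu),\kappa^{-1}I_p)$, where $U_t\in\mathbb R^p$ is row $t$ without its constant entry.

Define the *ideal chain* by always drawing $g$ from this law. The algorithm can be coupled to agree with the ideal chain until (15) first fails.

Fix a row, with observed set $O$ and missing set $E$. The true conditional law of its missing part is $\mathcal N(\mu_{E|O},\Theta_E^{-1})$, where $\Theta_E^{-1}$ is the inverse of the submatrix and
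$$\mu_{E|O}=\mu_E-\Theta_E^{-1}\Theta_{EO}(Z^{(t)}_O-\mu_O).$$
Let $u_\ell=P_E^{1/2}(U_{tE}-\mu_{E|O})$ after $\ell$ steps. In the ideal chain,
$$u_\ell=Au_{\ell-1}+\sqrt2\,G_\ell,\qquad A=I-P_E^{-1/2}\Theta_EP_E^{-1/2}.$$
Here the $G_\ell$ are standard Gaussian vectors, independent across steps and rows. The matrix $A$ is symmetric with $\|A\|\le(m')^{-1/4}\le1/2$.

**Condition (15) holds with high probability.** Given $\hat\mu$, the rows of the ideal chain are independent Gaussian vectors, where the observed values are treated as random. Their covariances are at most $CI$. After $\ell$ steps, their means are $\mu_O$ on $O$ and
$$\mu_E+P_E^{-1/2}A^\ell P_E^{1/2}(\hat\mu-\mu)_E\quad\text{on }E.\tag{16}$$

To bound (16), let $\bar Z$ be the latent average in the group used for $\hat\mu$. Given the latent values in that group, the variables $\hat\mu_i-\bar Z_i$ are independent and centered. By (8), their $L^L$ norms are at most $C\sqrt{L/m'}$. Symmetrization, Khintchine's inequality and Minkowski's inequality give, for each fixed vector $w$,
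$$\|w^T(\hat\mu-\bar Z)\|_L\le2\sqrt L\,|w|\max_i\|\hat\mu_i-\bar Z_i\|_L\le C|w|.$$
The Gaussian variable $w^T(\bar Z-\mu)$ also has $L^L$ norm at most $C|w|$.

The rows of the matrix in (16) have norm at most $2\kappa$ and do not depend on $\hat\mu$. By Markov's inequality, all coordinate means at steps $0,\dots,T-1$ are thus bounded by $C$, except with probability $mpTe^{-L}$. On this event, the chi-square tail bound gives
$$\sum_{t\le m}U_{ti}^2\le C(m+L)\le2Cm'$$
for all $i$ and all these steps, except with probability $pTe^{-L}$. The constant here does not depend on $C_0$. Hence (15) holds throughout if $C_0$ is large enough.

**The law of the output.** In the coordinates $u$, the output is
$$\tfrac12(u_{T-1}+u_T)=\tfrac12(I+A)u_{T-1}+G_T/\sqrt2.$$
Suppose the chain were started from an independent stationary vector $u_0^*\sim\mathcal N(0,2(I-A^2)^{-1})$. The output would then be a centered Gaussian vector with covariance
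$$\tfrac12(I+A)^2(I-A^2)^{-1}+\tfrac12I=(I-A)^{-1}=P_E^{1/2}\Theta_E^{-1}P_E^{1/2}.$$
This is exactly the true conditional law in these coordinates.

Couple the two starts through the same $G_1,\dots,G_{T-1}$. Since $d_{TV}(\mathcal N(y,I/2),\mathcal N(y',I/2))\le|y-y'|$, the expected total variation error for this row is at most
$$\mathbb E\big|A^{T-1}(u_0-u_0^*)\big|\le C\sqrt p\,(m')^{-(T-1)/4}\le C\sqrt p\,e^{-L}.$$
The rows are conditionally independent, so these errors add. All errors after the graph step sum to at most $CmpTe^{-L}$. Since $T\le4L+2$, this is at most $\epsilon/2$ when $c_0$ is large enough. ∎

## Appendix E: Proof of Theorem 3

### E.1 One clean sample

Put $d=\lfloor p^{0.49}\rfloor$ and $D=p-d$. Divide the nodes into $D$ candidate parents and $d$ children. For an injection $\pi:[d]\to[D]$, let $P_\pi$ be the model with edges $\pi(j)\to j$, zero means, unit variances and correlation $\beta$ on each edge. It belongs to the model class.

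**Two properties of dropout.** Denote the observed data columns by $U_a$ for the candidates and $V_j$ for the children. Each has the same law $\nu$ on $\mathbb R^n$. Let $K=1+K_0$ be the density of an adjacent pair of columns with respect to $\nu\otimes\nu$.

Mehler's formula states that the correlation-$\beta$ Gaussian operator has the eigenfunctions $\mathrm{He}_r$, with eigenvalues $\beta^r$. For a single sample, the density ratio is one unless both entries are observed. Hence
$$\iota:=\iint K_0^2\,d\nu\,d\nu=\Big(1+\frac{q^2\beta^2}{1-\beta^2}\Big)^n-1\le e^{2nq^2\beta^2}\le p^{1/20}.\tag{17}$$

For a single entry, $\operatorname{Var}\mathbb E[f(X_i)\mid Z_i]=q^2\operatorname{Var}f(Z_i)\le q\operatorname{Var}f(X_i)$. The operator between two adjacent observed entries therefore has norm at most $\lambda:=q\beta$ on centered functions. It fixes constants, so its $n$th tensor power obeys the same bound on centered functions, as in [21]. Thus
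$$\iint K_0(u,u')f(u)g(u')\,d\nu\,d\nu\le\frac\lambda2\Big(\int f^2d\nu+\int g^2d\nu\Big).\tag{18}$$

**The test.** For $G\sim\mathcal N(0,1)$, choose $r=r(q_0)$ with $\mathbb P(|G|\le r)^2\ge(1+q_0)/2$. Let $h$ be truncation to $[-r,r]$. Given $y\in\mathbb R^p$, let $f_a$ and $g_j$ be the values of $h$ at its candidate and child coordinates. Define
$$\Gamma(y,\pi)=\frac1d\sum_jf_{\pi(j)}g_j-\bar f\,\bar g-\frac\lambda2\big(\overline{f^2}+\overline{g^2}\big),$$
where bars denote averages.

The function $h$ is odd, $\mathbb Eh(G)^2\le1$, and its first Hermite coefficient is $\mathbb P(|G|\le r)$. For $y\sim P_\pi$, Mehler's formula and Chebyshev's inequality therefore give
$$\Gamma(y,\pi)\ge\beta(1-q_0)/2-O_P(d^{-1/2}).\tag{19}$$

**An auxiliary experiment.** Draw $\pi(1),\dots,\pi(d)$ independently and uniformly from $[D]$. Draw the $U_a$ independently from $\nu$, and then draw the $V_j$ independently with densities $K(U_{\pi(j)},\cdot)$. With probability at least $1-d^2/D=1-o(1)$, the map $\pi$ is injective. Given such a $\pi$, the data have the law of $P_\pi$ under dropout. Let $y$ be the first output of the procedure on these data.

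Put $\bar K_j=D^{-1}\sum_aK(U_a,V_j)$. Given the data and $y$, the $\pi(j)$ are independent, and $\pi(j)=a$ has probability $K(U_a,V_j)/(D\bar K_j)$. The conditional mean of $f_{\pi(j)}$ is thus within $r|\bar K_j-1|$ of $\bar f+D^{-1}\sum_aK_0(U_a,V_j)f_a$. By Chebyshev's inequality,
$$\Gamma(y,\pi)\le\Phi(\nu_U,\nu_V)+\frac{r^2}d\sum_j|\bar K_j-1|+O_P(d^{-1/2}).\tag{20}$$
Here $\nu_U$ and $\nu_V$ are the empirical laws of the columns, and
$$\Phi(\alpha,\alpha')=\sup_{|f|,|g|\le r}\Big\{\iint K_0fg\,d\alpha\,d\alpha'-\frac\lambda2\int f^2d\alpha-\frac\lambda2\int g^2d\alpha'\Big\}\ge0.$$
Repeated columns cause no difficulty, since averaging $f_a$ or $g_j$ over equal columns can only increase the expression.

**Bounding (20).** The relative entropy of the auxiliary data with respect to $\nu^{\otimes p}$ is at most $d\iota/D=o(1)$. This follows by conditioning on the $U_a$ and bounding relative entropy by chi-square divergence. By Pinsker's inequality, it suffices to bound the first two terms of (20) under $\nu^{\otimes p}$. Under this law, $\mathbb E|\bar K_j-1|\le\sqrt{\iota/D}$.

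Let $\varphi(z)=\max_{|g|\le r}(gz-\lambda g^2/2)$. This function is $r$-Lipschitz and vanishes at zero. Maximizing pointwise over $g$ gives
$$\Phi(\alpha,\alpha')=\sup_{|f|\le r}\Big\{\int\varphi\Big(\int K_0(u,u')f(u)\,d\alpha(u)\Big)d\alpha'(u')-\frac\lambda2\int f^2d\alpha\Big\}.$$
Let $s_j$ be independent uniform signs. For fixed $\alpha$, symmetrization and the contraction principle [17, Chapter 11] yield
$$\mathbb E\Phi(\alpha,\nu_V)-\Phi(\alpha,\nu)\le2r\,\mathbb E\sup_{|f|\le r}\int f(u)\frac1d\sum_js_jK_0(u,V_j)\,d\alpha(u)\le2r^2\Big(\frac1d\iint K_0^2\,d\alpha\,d\nu\Big)^{1/2}.$$
Apply this first with $\alpha=\nu_U$, and then with the two sides exchanged and $\alpha=\nu$. Since $\Phi(\nu,\nu)=0$ by (18),
$$\mathbb E\Phi(\nu_U,\nu_V)\le2r^2\big(\sqrt{\iota/d}+\sqrt{\iota/D}\big).$$

By (17) and Markov's inequality, the right side of (20) is $O_P(p^{-0.22})$. This is $o_P(\beta)$ because $\beta\ge p^{-1/5}$. Hence, for some injection $\pi$, the event $\{\Gamma(y,\pi)>\beta(1-q_0)/4\}$ has probability $o(1)$ when $y$ is the output of the procedure. By (19), it has probability $1-o(1)$ when $y\sim P_\pi$. This proves the first part.

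### E.2 Many clean samples

Take $\lfloor p/2\rfloor$ fixed disjoint edges, zero means and unit variances. Let all edge correlations equal either $\rho_0=1/4$ or $\rho_1=1/4+c_1/\sqrt{mp}$, where $c_1$ is a large universal constant. For large $p$ we have $\rho_1\le1/2$, so both models belong to the class.

In $m$ clean samples there are $m\lfloor p/2\rfloor$ independent products along edges, each with variance at most $2$. By Chebyshev's inequality for their average, the two clean laws are at total variation distance at least $0.9$. A procedure with error at most $1/4$ therefore forces the two laws of the corrupted data to be at distance at least $0.4$.

The one-dimensional marginals of the two models agree, so an edge contributes to the relative entropy only when both endpoints are observed. The relative entropy between the corrupted laws is consequently
$$O\big(npq^2(\rho_1-\rho_0)^2\big)=O(nq^2/m).$$
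Pinsker's inequality gives $n\ge cm/q^2$. ∎
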